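\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tP}{\widetilde{\Pi}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Perron--Dirichlet process: a Bayesian non-parametric prior with asymptotically calibrated long-run inferences for semi-Markov processes of finite variance.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
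Credible intervals for the long-run behaviour of a semi-Markov process can have vanishing coverage when the state space is infinite. We introduce the \emph{Perron--Dirichlet process}, a prior for discrete-time semi-Markov processes on a countable state space whose jumps, self-transitions included, are observed. Under this single prior, the limiting distribution satisfies a Bernstein--von Mises theorem at every process whose return time to the initial state has finite variance. Nothing else is assumed about mixing, the holding times, or the number of visited states. We also prove a root-$n$ concentration bound after $n$ returns, which depends on the process only through the second moment of the return time. The posterior is consistent whenever the return time has finite mean.

\textbf{Running head:} Perron--Dirichlet process.
\end{abstract}

\section{Introduction}

The limiting distribution of a semi-Markov process gives the long-run fraction of time spent in each state. It determines, for instance, the availability of a repairable system and its average running cost. We ask whether one Bayesian non-parametric prior can quantify the uncertainty about this distribution correctly, whatever process generates the data.

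\citet{Arfe2018} proposed the semi-Markov beta-Stacy process, a conjugate prior for finite or countably infinite state spaces. In a three-state simulation they found that its long-range forecasts settle near the true limiting distribution. With infinitely many states, however, new states keep appearing, and each brings a prior of its own. The accumulated effect can drive the coverage of credible intervals to zero, even if the process regenerates at least every three steps (Example \ref{ex:fail}).

For independent observations, the Dirichlet process of \citet{Ferguson1973} answers our question. It satisfies a Bernstein--von Mises theorem at every sampling distribution \citep{Lo1983}. Other priors on discrete distributions are studied by \citet{Boucheron2009}. For Markov processes, there are Bernstein--von Mises theorems in parametric models \citep{Borwanker1971}, non-parametric contraction rates under mixing conditions \citep{Ghosal2007}, and priors with dependent rows built by reinforcement \citep{Diaconis2006,Fortini2017}. We know of no published counterpart of Lo's theorem for Markov chains or semi-Markov processes on an infinite state space.

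We obtain one for the limiting distribution by means of a new prior, the \emph{Perron--Dirichlet process}. It starts from a Dirichlet process on pairs of states and holding times, boosts a finite random set of transitions, and normalizes the result by a Perron eigenvector. The prior does not depend on the sample size. It allows self-transitions, and we assume that all jumps are observed.

Our main result, Theorem \ref{thm:bvm}, holds at every process whose return time to the initial state has finite variance. The posterior of the limiting distribution is then asymptotically Gaussian, centred at the empirical occupation frequencies, and has their sampling covariance. Equal-tailed credible intervals therefore attain their nominal coverage asymptotically, whenever the limiting variance is positive. The ratio between the number of visited states and the length of the path may tend to zero arbitrarily slowly. Theorem \ref{thm:unif} adds a root-$n$ concentration bound that holds after any number $n$ of returns, even if a fixed fraction of all jumps lead to new states.

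The proofs combine two properties of the prior. Given the boosts, it is conjugate in the sense of \citet{Diaconis1979} for an exponential family of Markov kernels \citep{Nagaoka2005}, and this removes the bias exactly. The law of the boosts discounts every transition count, much as in the smoothing method of \citet{Kneser1995} and its Bayesian reading by \citet{Teh2006}. This stops rarely visited groups of states from trapping the process and inflating the posterior spread.

Some notation is used throughout. The state space $E$ is finite or countably infinite, $\X=E\times\{1,2,\ldots\}$, and $\ell(i,u)=u$. Functions on $E$ are also regarded as functions on $\X$. If $m$ is a measure on $\X$, then $m(\varphi)$ is the integral of $\varphi$, $|m|$ is the total mass, and $m_i=\sum_u m(i,u)$. The law of the Dirichlet process with base measure $m$ is $Dir(m)$. The space of square-summable vectors indexed by $E$ is $\mathbb{H}$, with norm $\|\cdot\|$. If $\Pi$ is a probability, then $\Pi[W;A]$ is the integral of $W$ over $A$.

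Section \ref{sec:sm} recalls the long-run behaviour of semi-Markov processes. Section \ref{sec:prior} defines the prior, and Section \ref{sec:post} derives its posterior. Section \ref{sec:unif} proves the concentration bound. Section \ref{sec:cons} treats consistency and forecasts, and Section \ref{sec:bvm} proves the Bernstein--von Mises theorem. Section \ref{sec:end} discusses what remains open.

\section{Semi-Markov processes: cycles and long-run behaviour}\label{sec:sm}

Fix $o\in E$. A \emph{characteristic couple} $\theta=(\mathbf{P},\mathbf{F})$ consists of a transition matrix $(P^{i,j})$ on $E$ and distributions $F^i$, $i\in E$, on the positive integers. We write $F^i(\varphi)=\sum_uF^i(\{u\})\varphi(i,u)$.

\begin{definition}
Let $L_0=o$. Given the past and $L_k=i$, let $T_k\sim F^i$ and $L_{k+1}\sim P^{i,\cdot}$ be independent. The pair $(L_k,T_k)$ is the $k$-th \emph{sojourn}. With $\tau_k=\sum_{h<k}T_h$, the \emph{semi-Markov process} is $S_t=L_k$ for $\tau_k\leq t<\tau_{k+1}$. Its \emph{history} $\mathcal{H}_t$ lists the pairs $(\tau_k,L_k)$ with $\tau_k\leq t$.
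\end{definition}

\begin{remark}\label{rem:diag}
\citet{Arfe2018} require $P^{i,i}=0$, in which case $\mathcal{H}_t$ can be read from $S_0,\ldots,S_t$. Our theorems cover such data-generating processes, and also all Markov chains that satisfy their moment conditions (take $T_k=1$). Our prior, however, charges couples with $P^{i,i}>0$, and posteriors are always conditional on the record of jumps.
\end{remark}

The returns of $(L_k)$ to $o$ cut the sojourns into independent and identically distributed \emph{cycles}. Let $J=\inf\{k\geq1:L_k=o\}$ and $Y(\varphi)=\sum_{k<J}\varphi(L_k,T_k)$. The \emph{return time} is $\xi=Y(\ell)$.

\begin{definition}
The couple $\theta$ is \emph{positive recurrent} if $\E_\theta[\xi]<\infty$, and has \emph{finite variance} if $\E_\theta[\xi^2]<\infty$. For a positive recurrent $\theta$ and a bounded $f$ on $E$, set
$$
e(\varphi)=\frac{\E_\theta[Y(\varphi)]}{\E_\theta[J]},\qquad
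\nu(f)=\frac{e(\ell f)}{e(\ell)},\qquad
\sigma^2(f)=\frac{\E_\theta\big[Y(\ell(f-\nu(f)))^2\big]}{\E_\theta[\xi]}.
$$
The probability $\nu=(\nu_j)_{j\in E}$ is the \emph{limiting distribution}.
\end{definition}

Here $e$ is the stationary law of a sojourn: $e(i,u)=e_iF^i(\{u\})$, $e_j=\sum_ie_iP^{i,j}$, and $e_o=1/\E_\theta[J]$. We do not assume irreducibility. The states reachable from $o$ are those with $e_i>0$.

Let $\widehat\nu_t(f)=t^{-1}\sum_{k<t}f(S_k)$. If $\theta$ has finite variance, the central limit theorem for a random number of cycles gives $\sqrt t(\widehat\nu_t(f)-\nu(f))\Rightarrow N(0,\sigma^2(f))$. Likewise, $\sqrt t(\widehat\nu_t-\nu)$ converges in law in $\mathbb{H}$ to the centred Gaussian law $\mathcal{N}$ with covariance form $\sigma^2$. The moment condition is the natural one. Indeed, $T_0$ and $\xi-T_0$ are independent, so if $\nu_o<1$ then $\theta$ has finite variance exactly when $\sigma^2(1_{\{o\}})<\infty$.

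Quantities attached to the data-generating couple will carry a circle, as in $\theta_\circ$, $\nu_\circ$, $\PP_\circ$ and $\E_\circ$.

\begin{example}\label{ex:fail}
Let $E=\{0,1,\ldots\}$ and $o=0$. For $j\geq1$, let $P_\circ^{0,j}\propto j^{-3/2}$, $P_\circ^{j,0}=1$ and $F_\circ^j(\{1\})=1$. Let $F^0_\circ$ be uniform on $\{1,2\}$. Then $\xi\leq3$, and the long-run fraction of time in $0$ is $3/5$.

Take any semi-Markov beta-Stacy prior that allows all transitions between distinct states and gives every $F^i$ the same prior, centred at a law with full support and finite mean. After $n$ cycles, the number of states seen exactly once has mean of order $n^{2/3}$. Its variance is $O(n)$ by the Efron--Stein inequality. A posteriori, the variables $F^j((1,\infty))$ of these states are independent, have a fixed beta law, and are independent of $\mathbf{P}$. Also $P^{0,j}=\gamma_j/\gamma$, where the $\gamma_j$ are independent gamma variables of shape at least one and $\gamma/n\to1$.

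By the law of large numbers, for some $c>0$ and with probability tending to one, the mean time spent outside $0$ in a cycle is at least $1+cn^{-1/3}$. The mean of $F^0$ is $3/2+O_P(n^{-1/2})$. So the posterior of the long-run fraction of time in $0$ concentrates below $3/5-c'n^{-1/3}$ for some $c'>0$. Equal-tailed credible intervals of any fixed level have coverage tending to zero.
\end{example}

\section{The Perron--Dirichlet process prior}\label{sec:prior}

We first build a couple from a positive summable function $a$ on $\X$ and a matrix $s$ of non-negative \emph{boosts}. We assume that finitely many $s_{ij}$ are non-zero and that $s_{oj}=0$ for all $j$. Put $K_{ij}=1+s_{ij}$ and $\kappa=\max_{i,j}K_{ij}$.

There are a unique $\rho>0$ and a unique probability vector $g$ on $E$ such that
\begin{equation}\label{eq:perron}
a_i\,(Kg)_i=\rho\,g_i,\qquad i\in E.
\end{equation}
To see this, choose a finite set that contains $i$ and $j$ whenever $s_{ij}>0$, and merge the other states, if any, into one. We call the result a \emph{merged space}. On it, the Perron--Frobenius theorem applies to the positive matrix $(a_iK_{ij})$. The mass of the merged state is then split according to $g_i=a_i/\rho$. Define $\theta(a,s)$ by
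\begin{equation}\label{eq:couple}
P^{i,j}=\frac{K_{ij}\,g_j}{(Kg)_i},\qquad F^i(\{u\})=\frac{a(i,u)}{a_i}.
\end{equation}
The root $\rho$ is at least $|a|$ and is non-decreasing in $s$. Multiplying $a$ by a constant multiplies $\rho$ by that constant and leaves $\theta$ unchanged.

The process has a second regenerative structure. Let
$$
q_i=1/(Kg)_i,\qquad D_{ij}=q_is_{ij}g_j,\qquad G=\sum_{k\geq0}D^k.
$$
Then $P^{i,j}=D_{ij}+q_ig_j$ and $Gq=\one$. Thus a jump from $i$ either follows $D$ or, with probability $q_i\geq1/\kappa$, \emph{restarts} from $g$. The restarts cut the sojourns into independent and identically distributed \emph{blocks}. By \eqref{eq:perron}, the block $(i_1,u_1),\ldots,(i_k,u_k)$ has probability
\begin{equation}\label{eq:block}
\rho^{-k}\prod_{h=1}^ka(i_h,u_h)\prod_{h=1}^{k-1}s_{i_hi_{h+1}}.
\end{equation}

Suppose that $a(\ell^2)<\infty$. Let $X(\varphi)$ be the sum of $\varphi$ over a block, and put
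$$
Q(\varphi,\psi)=\frac{\E_\theta[X(\varphi)X(\psi)]}{\E_\theta[X(1)]},\qquad Q(\varphi)=Q(\varphi,\varphi).
$$
Note that $Q(\varphi)\leq Q(r)$ if $|\varphi|\leq r$. Since $q_o=1$, the sojourns numbered $1,\ldots,J$ consist of the successive blocks up to the first one that ends in $o$. Wald's identities then give
\begin{equation}\label{eq:wald}
e_i=\frac{(gG)_i}{gG\one},\qquad e(\ell)\,\sigma^2(f)=Q\big(\ell(f-\nu(f))\big).
\end{equation}
Expanding the square, for $r\geq0$,
\begin{equation}\label{eq:Q}
Q(r)=e(r^2)+2\sum_{i,j}e_iF^i(r)\,(G-I)_{ij}\,F^j(r).
\end{equation}
We have $g_j/\kappa\leq e_j\leq\kappa g_j$, $g_j\leq\kappa a_j/|a|$, and $(G-I)_{ij}=(GD)_{ij}\leq\kappa g_j$. Hence
\begin{equation}\label{eq:crude}
e\leq\kappa^2a/|a|,\qquad Q(\varphi)\leq3\kappa^2e(\varphi^2).
\end{equation}

We now make $a$ and $s$ random. Let $m$ be a measure on $\X$ that charges every point and has $m(\ell^2)<\infty$. Let $\varepsilon_{oj}=0$, let $0<\varepsilon_{ij}<1$ for $i\neq o$, and assume $\sum_{i,j}\varepsilon_{ij}<\infty$. Under the law $\pi$ the boosts are independent. Each $s_{ij}$ is zero with probability $1-\varepsilon_{ij}$, and otherwise has density proportional to $x^{-1/2}(1+x)^{-3}$ on $(0,\infty)$. Almost surely, finitely many boosts are non-zero. Moreover,
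\begin{equation}\label{eq:pi}
\pi(s=0)>0,\qquad \pi\Big[\prod_{i,j}K_{ij}^{9/4}\Big]<\infty.
\end{equation}

\begin{definition}\label{def:prior}
The couple $\theta(a,s)$ is a \emph{Perron--Dirichlet process} with parameters $(m,\varepsilon)$ if $(a,s)$ has density proportional to $e(\ell)\,\rho^{-|m|}$ with respect to $Dir(m)\otimes\pi$.
\end{definition}

The density is integrable by \eqref{eq:crude} and \eqref{eq:pi}. This prior is used in the rest of the paper. The letter $C$ denotes constants that depend only on $(m,\varepsilon)$.

\section{Posterior computations}\label{sec:post}

Suppose that $n\geq1$ cycles are observed. Let $N(i,u)$ be the number of sojourns equal to $(i,u)$, and let $M_{ij}$ be the number of jumps from $i$ to $j$. As the path is closed, $\sum_jM_{ij}=\sum_jM_{ji}=N_i$. Put
$$
\alpha=m+N,\qquad \bar\nu_n(f)=\frac{\alpha(\ell f)}{\alpha(\ell)}.
$$
Thus $\bar\nu_n$ is a weighted average of a prior guess and the observed occupation frequencies. Let $\Pi_n$ be the posterior. Let $\tP_n$ be the probability whose density with respect to $Dir(\alpha)\otimes\pi$ is proportional to
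\begin{equation}\label{eq:post}
\rho^{-|\alpha|}\prod_{i,j}K_{ij}^{M_{ij}}.
\end{equation}

\begin{theorem}\label{thm:post}
The posterior $\Pi_n$ has density $e(\ell)|\alpha|/\alpha(\ell)\leq e(\ell)$ with respect to $\tP_n$, and $s$ has the same law under both. For every bounded $f$ and every continuously differentiable $h$,
\begin{equation}\label{eq:stein}
\alpha(\ell)\,\Pi_n\big[(\nu(f)-\bar\nu_n(f))\,h(\nu(f))\,\big|\,s\big]=\Pi_n\big[\sigma^2(f)\,h'(\nu(f))\,\big|\,s\big].
\end{equation}
In particular, the posterior mean of $\nu$ is $\bar\nu_n$.
\end{theorem}

The proof is an integration by parts. It uses the invariance of the infinite-dimensional Lebesgue measure of \citet{Tsilevich2001}, which we rederive in our discrete setting. Shifting the parameter in this way is also the basis of the method of \citet{Castillo2015}. For $\varphi/\ell$ bounded and $\Psi$ a function of $\theta$, let $\partial_\varphi\Psi$ be the derivative of $\Psi(\theta(a\exp(v\varphi),s))$ at $v=0$.

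\begin{lemma}\label{lem:ibp}
Fix $s$, and let $\varphi/\ell$ and $\psi/\ell$ be bounded. Almost surely,
$$\partial_\varphi e(\psi)=Q(\varphi-e(\varphi),\psi-e(\psi)).$$
Let $\Psi$ be a continuously differentiable function of finitely many such $e(\psi)$, with $\Psi/e(\ell)$ and $\partial_\varphi\Psi/e(\ell^2)$ bounded. Then
\begin{equation}\label{eq:ibp}
\tP_n\big[(|\alpha|\,e(\varphi)-\alpha(\varphi))\,\Psi\,\big|\,s\big]=\tP_n\big[\partial_\varphi\Psi\,\big|\,s\big].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ibp}]
Let $\Gamma$ be the law of independent variables $a(x)\sim Gamma(\alpha(x),1)$, $x\in\X$, and write $a^v=a\exp(v\varphi)$. The Hellinger affinity of the laws of $a(x)$ and $a^v(x)$ is $\cosh(v\varphi(x)/2)^{-\alpha(x)}$. The product of these affinities is at least $\exp(-|v|\alpha(|\varphi|)/2)>0$. By Kakutani's theorem on product measures, the law of $a^v$ is equivalent to $\Gamma$. In particular, $a\exp(c\ell)$ is almost surely summable for every $c$. The density of the law of $a^v$ is the product of the marginal ones, namely $\exp(-v\alpha(\varphi)+|a|-|a^{-v}|)$. So $\mathcal{L}(da)=\exp(|a|)\Gamma(da)$ satisfies, for all measurable $H\geq0$,
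\begin{equation}\label{eq:inv}
\exp(v\alpha(\varphi))\int H(a^v)\,\mathcal{L}(da)=\int H(a)\,\mathcal{L}(da).
\end{equation}
Under $\mathcal{L}$, the pair $(|a|,a/|a|)$ has measure proportional to $x^{|\alpha|-1}dx\otimes Dir(\alpha)$. Consider the probability proportional to $\exp(-\rho(a))\mathcal{L}(da)$. Under it, $a/|a|$ has law $\tP_n(\cdot\,|\,s)$, and $\rho(a)$ is an independent $Gamma(|\alpha|,1)$ variable.

Let $c(v)=\log(\rho(a^v)/\rho(a))$. By \eqref{eq:block}, the block law for $a^v$ has density $\exp(vX(\varphi)-c(v)X(1))$ with respect to that for $a$. This density has mean one. A block either is a single sojourn or stays in a finite set of states, and its number of sojourns has geometric tails. Hence $X(\ell)$ has an exponential moment. By the implicit function theorem, $c$ is smooth and $c'(0)=e(\varphi)$. Differentiating $e(\psi)=\E_\theta[X(\psi)]/\E_\theta[X(1)]$ proves the first claim.

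Now take $H=\Psi\exp(-\rho)$. The derivative of $\exp(v\alpha(\varphi))H(a^v)$ is $\exp(v\alpha(\varphi))H_1(a^v)$, where
$$
H_1=\big[\partial_\varphi\Psi+(\alpha(\varphi)-\rho\,e(\varphi))\Psi\big]\exp(-\rho).
$$
Both $H$ and $H_1$ are $\mathcal{L}$-integrable, by \eqref{eq:crude} and $\alpha(\ell^2)<\infty$. Integrate the derivative over $v\in[0,1]$ and then over $a$. By Fubini's theorem and \eqref{eq:inv}, $\int H_1\,d\mathcal{L}=0$. This is \eqref{eq:ibp}, because $\rho$ is independent of $\theta$ and has mean $|\alpha|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
By \eqref{eq:perron} and \eqref{eq:couple}, $F^i(\{u\})P^{i,j}=a(i,u)K_{ij}g_j/(\rho g_i)$. The factors $g$ cancel along a closed path, so the likelihood is $\rho^{-|N|}\prod a(x)^{N(x)}\prod K_{ij}^{M_{ij}}$. Hence $\Pi_n$ is proportional to $e(\ell)\tP_n$.

Each $\Psi$ used below meets the conditions of Lemma \ref{lem:ibp}, by \eqref{eq:crude}. The choices $\Psi=1$ and $\Psi=e(\varphi)$ give
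\begin{equation}\label{eq:moments}
\tP_n[e(\varphi)\,|\,s]=\frac{\alpha(\varphi)}{|\alpha|},\qquad
\tP_n\Big[\Big(e(\varphi)-\frac{\alpha(\varphi)}{|\alpha|}\Big)^2\,\Big|\,s\Big]=\frac{\tP_n[Q(\varphi-e(\varphi))\,|\,s]}{|\alpha|}.
\end{equation}
The first identity, with $\varphi=\ell$, proves the first sentence of the theorem.

Next apply \eqref{eq:ibp} to $\varphi=\ell f$ and $\Psi=e(\ell)h(\nu(f))$. Subtract the same identity for $\varphi=\ell$ and $\Psi=e(\ell f)h(\nu(f))$. Since $\partial_{\ell f}e(\ell)=\partial_\ell e(\ell f)$, this leaves
$$
\alpha(\ell)\,\tP_n\big[e(\ell)(\nu(f)-\bar\nu_n(f))h(\nu(f))\,\big|\,s\big]
=\tP_n\big[e(\ell)h'(\nu(f))\big(\partial_{\ell f}\nu(f)-\nu(f)\partial_\ell\nu(f)\big)\,\big|\,s\big].
$$
The last factor equals $Q(\ell(f-\nu(f)))/e(\ell)$, which is $\sigma^2(f)$ by \eqref{eq:wald}.
\end{proof}

We also need the posterior in terms of $g$. A related Jacobian appears in Lemma 4 of \citet{Sabot2017}. We will use the following form of the matrix-tree theorem. For a finite matrix $c\geq0$, delete row and column $k$ of $\mathrm{diag}(c\one)-c$. The determinant of the result is the sum, over the spanning trees directed towards $k$, of the products of their entries $c_{ij}$. If $c$ is stochastic and irreducible, these sums are proportional to its invariant law \citep{Anantharam1989}.

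\begin{proposition}\label{prop:jac}
Under $\tP_n$, the $F^i\sim Dir(\alpha(i,\cdot))$ are independent of each other and of $(g,s)$. With respect to $Dir((\alpha_i)_{i\in E})\otimes\pi$, the pair $(g,s)$ has density proportional to
$$
w(g,s)=Z\,\prod_iq_i^{\alpha_i}\prod_{i,j}K_{ij}^{M_{ij}},\qquad Z=\det(I-D)\;gG\one.
$$
On a merged space, $Z$ is a polynomial in the entries of $\mathbf{P}$ with non-negative coefficients and degree at most one in each row.
\end{proposition}

\begin{proof}
The first claim holds because \eqref{eq:post} and $g$ depend on $a$ only through $(a_i)$. Fix $s$ and a merged space. The proportions within the merged state are the same for $(a_i)$ and $g$. Under a Dirichlet law they are independent of the merged vector. So we may work on the merged space.

With respect to Lebesgue measure in log-ratio coordinates, $\rho^{-|\alpha|}Dir((\alpha_i))$ has density $\prod(a_i/\rho)^{\alpha_i}=\prod(g_iq_i)^{\alpha_i}$, up to the Dirichlet normalizing constant. By \eqref{eq:perron}, the map $\log g\mapsto\log g-\log Kg$ is a bijection modulo constant vectors. Its derivative is $I-\mathbf{P}$. Its Jacobian is therefore the product of the non-zero eigenvalues of $I-\mathbf{P}$, which is the derivative at $z=1$ of
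$$
\det(zI-\mathbf{P})=\det(zI-D)\,\big(1-g(zI-D)^{-1}q\big).
$$
As $Gq=\one$, this derivative is $Z$. The normalizing constant is absorbed by the Dirichlet law of $g$, and we obtain $w$. The same derivative is the sum of the determinants obtained by deleting one row and the corresponding column of $I-\mathbf{P}$. The matrix-tree theorem gives the last claim.
\end{proof}

\section{Posterior concentration for any number of states}\label{sec:unif}

Theorem \ref{thm:post} shows that the posterior is correctly centred. We now bound its spread.

\begin{theorem}\label{thm:unif}
For every $\theta_\circ$ with finite variance, every $n\geq1$, and every $z\geq1$,
$$
\E_\circ\,\Pi_n\Big(\|\nu-\nu_\circ\|>z\sqrt{\E_\circ[\xi^2]/n}\Big)\leq Cz^{-2/13}.
$$
The same bound holds with $|\nu(f)-\nu_\circ(f)|$ in place of $\|\nu-\nu_\circ\|$, for each $f:E\to[0,1]$.
\end{theorem}

The proof compares $G$ with the Green matrix of the observed transitions, after adding one unit of killing at every state. Let $\mathcal{V}$ be the finite set of visited states. On $\mathcal{V}$ define
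$$
\widehat D_{ij}=\frac{M_{ij}\,1\{i\neq o\}}{N_i+1},\qquad \widehat G=(I-\widehat D)^{-1},\qquad U=\mathrm{diag}(N_i+1)\,(I-\widehat D).
$$
The entries of $U^{-1}$ are non-negative. Since $M$ has row and column sums $N_i$, we have $\langle x,Ux\rangle\geq\|x\|^2$. If $y=U^\top x$, then $\langle y,U^{-1}y\rangle=\langle x,Ux\rangle=\langle x,y\rangle$. So $\|y\|_U=\langle y,U^{-1}y\rangle^{1/2}$ is a norm, and
\begin{equation}\label{eq:norm}
\|(U^\top)^{-1}y\|\leq\|y\|_U\leq\|y\|.
\end{equation}
For a function $0\leq r\leq\ell$, put
$$
R_i=\sum_uN(i,u)\,r(i,u),\qquad \Xi_n(r)=1+N(r^2)+\|R\|_U^2.
$$
Finally, call $(i,j)$ \emph{weak} if $M_{ij}\leq2$, and let $\Lambda$ be the product of the $K_{ij}$ over all weak pairs.

We need three lemmas. The first is a version of a comparison due to \citet{Enriquez2006}, for which we give a direct proof.

\begin{lemma}\label{lem:green}
Let $D$ be a finite random matrix with independent rows. Suppose that each row either vanishes or is such that $(D_{i\cdot},1-\sum_jD_{ij})$ is Dirichlet with parameters $(\beta_{i\cdot},\beta_{i\partial})$, where $\beta_{ij}\geq0$ and $\beta_{i\partial}>1$. Let $\bar D_{ij}$ be zero in the first case and $\beta_{ij}/(\sum_k\beta_{ik}+\beta_{i\partial}-1)$ in the second. Then $\E[(I-D)^{-1}]\leq(I-\bar D)^{-1}$ entrywise.
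\end{lemma}

\begin{lemma}\label{lem:key}
For all data, all $\lambda\geq1$, and all $0\leq r\leq\ell$,
$$
\tP_n(\Lambda>\lambda)\leq C\lambda^{-1/4},\qquad \tP_n[Q(r);\Lambda\leq\lambda]\leq C\lambda^3\,\Xi_n(r)/|\alpha|.
$$
\end{lemma}

\begin{lemma}\label{lem:freq}
If $\theta_\circ$ is positive recurrent and $0\leq r\leq\ell$, then
$$\E_\circ\Big[\max_{1\leq k\leq n}\Xi_k(r)\Big]\leq1+7n\,\E_\circ[Y(r)^2].$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:green}]
We replace the rows of $D$ by those of $\bar D$ one at a time. Condition on all rows but $d=D_{i\cdot}$. Let $G_0$ be the inverse of $I-D$ when this row is set to zero. The $i$-th column $h$ of $G_0$ consists of hitting probabilities, so $k_j=1-h_j\in[0,1]$. By the Sherman--Morrison formula,
$$
(I-D)^{-1}=G_0+h\,\frac{d}{1-dh}\,G_0.
$$
With independent gamma variables of shapes $\beta_{i\cdot}$ and $\beta_{i\partial}$, we can write $d_j/(1-dh)=\gamma_j/(\gamma_\partial+\sum_lk_l\gamma_l)$. The mean of this ratio is
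$$
\beta_{ij}\int_0^\infty(1+vk_j)^{-1}(1+v)^{-\beta_{i\partial}}\prod_l(1+vk_l)^{-\beta_{il}}\,dv
\leq\frac{\beta_{ij}}{\beta_{i\partial}-1+\sum_l\beta_{il}k_l},
$$
because $1+vk\geq(1+v)^k$ for $k\in[0,1]$. The right-hand side is the value of $d_j/(1-dh)$ at $d=\bar D_{i\cdot}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $s^\flat$ be $s$ with its weak entries set to zero, and let $\Pi^\flat=\tP_n(\cdot\,|\,s=s^\flat)$. Since $\rho$ is non-decreasing in $s$, the value of \eqref{eq:post} at $(a,s)$ is at most $\Lambda^2$ times its value at $(a,s^\flat)$. The boosts are independent under $\pi$, so
$$
\tP_n(\Lambda>\lambda)\leq\pi[\Lambda^2;\Lambda>\lambda]/\pi(s=0).
$$
The first bound follows from \eqref{eq:pi}. We prove the second in three steps.

\emph{Step 1: the Green matrix under $\Pi^\flat$.} We claim that
\begin{equation}\label{eq:claim}
\Pi^\flat[e_{i}\,G_{ij}]\leq\frac{\alpha_{i}}{|\alpha|}\,\widehat G_{ij},\qquad i,j\in\mathcal{V}.
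\end{equation}
Consider the probability proportional to $e_i\Pi^\flat$. Condition on $g$ and on the set $A$ of pairs with a non-zero boost. No pair in $A$ is weak or starts at $o$. By Proposition \ref{prop:jac} and \eqref{eq:wald}, these boosts have density proportional to
$$
\det(I-D)\,(gG)_i\;\prod_kq_k^{\alpha_k}\prod_{(k,l)\in A}s_{kl}^{-1/2}(1+s_{kl})^{M_{kl}-3}.
$$
Take a merged space that keeps the states of $\mathcal{V}$ distinct. Add a vertex $\partial$, entered according to $q$ and left according to $g$, and let the other transitions follow $D$. The trees directed towards $\partial$ have total weight $\det(I-D)$. The invariant measure with unit mass at $\partial$ is $gG$ elsewhere. So $\det(I-D)(gG)_i$ is the total weight of the trees directed towards $i$. It is a sum of monomials with non-negative coefficients, each containing at most one entry of each row $(D_{k\cdot},q_k)$.

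Expand this sum, and expand each $(1+s_{kl})^{M_{kl}-3}$ by the binomial theorem. Since $s_{kl}g_l=D_{kl}/q_k$, the law of $D$ is a mixture of laws with independent Dirichlet rows. In each component, a non-zero row $k$ has parameters with sum $\alpha_k+\delta$ for some $\delta\in\{0,1\}$. They satisfy
$$
\beta_{kl}\leq M_{kl}-\tfrac52+\delta\quad\text{for }(k,l)\in A,\qquad \beta_{k\partial}\geq\tfrac52,
$$
and the remaining $\beta_{kl}$ vanish. For $(k,l)\in A$, it follows that
$$
\bar D_{kl}\leq\frac{M_{kl}-5/2+\delta}{N_k-1+\delta}\leq\frac{M_{kl}-1/2}{N_k+1}\leq\widehat D_{kl}.
$$
By Lemma \ref{lem:green}, the mean of $G$ is at most $\widehat G$ in every component. Also $\Pi^\flat[e_i]=\alpha_i/|\alpha|$ by \eqref{eq:moments}. This proves \eqref{eq:claim}.

\emph{Step 2: the holding times.} Let $\bar R_i=\alpha(r1_{\{i\}})$. The Dirichlet moments give
$$
\Pi^\flat[F^i(r)F^j(r)]\leq\frac{\bar R_i\bar R_j}{\alpha_i\alpha_j}+1\{i=j\}\frac{\alpha(r^21_{\{i\}})}{\alpha_i(\alpha_i+1)}.
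$$
Under $\Pi^\flat$, the matrix $G-I$ vanishes outside $\mathcal{V}\times\mathcal{V}$. On this set $\widehat G_{ij}=(U^{-1})_{ij}(N_j+1)\leq2\alpha_j(U^{-1})_{ij}$, and $\widehat G_{ii}\leq\alpha_i+1$ by \eqref{eq:norm}. Inserting these bounds and \eqref{eq:claim} in \eqref{eq:Q}, we get
\begin{equation}\label{eq:flat}
|\alpha|\,\Pi^\flat[Q(r)]\leq3\alpha(r^2)+4\|\bar R\|_U^2\leq C\,\Xi_n(r).
\end{equation}
The last inequality uses $\|\bar R\|_U\leq\|R\|_U+m(\ell)$.

\emph{Step 3: the weak pairs.} Now hold $g$ and $\mathbf{F}$ fixed, and mark with $\flat$ the quantities computed from $(g,\mathbf{F},s^\flat)$. Then $q\leq q^\flat$. Write $D=D'+D''$, where $D''$ contains the weak entries. We have $D'\leq D^\flat$ and $D''_{ij}\leq(\Lambda-1)q_ig_j$. With $G'=(I-D')^{-1}$, the identities $G=G'+GD''G'$ and $Gq=\one$ give
$$
G_{ij}\leq G^\flat_{ij}+(\Lambda-1)(gG^\flat)_j,\qquad gG\leq\Lambda\,gG^\flat.
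$$
By \eqref{eq:Q}, multiplied by $gG\one$,
$$
\E_\theta[X(r)^2]\leq\Lambda\Big(\E_{\theta^\flat}[X(r)^2]+2(\Lambda-1)\,\E_{\theta^\flat}[X(r)]^2\Big)\leq2\Lambda^2\,\E_{\theta^\flat}[X(r)^2].
$$

Next, $\det(I-D)/\prod_iq_i$ is the total weight of the trees directed towards $\partial$, when $i\to j$ has weight $s_{ij}g_j$ and $i\to\partial$ has weight one. Redirecting the weak edges of such a tree to $\partial$ yields a tree without weak edges. The preimages of a given tree have total weight at most $\Lambda$ times its own. Hence $\det(I-D)\leq\Lambda\det(I-D^\flat)$.

As $Z\,Q(r)=\det(I-D)\,\E_\theta[X(r)^2]$, we conclude that $w\,Q(r)\leq2\Lambda^5w^\flat Q^\flat(r)$. Therefore
$$
\tP_n[Q(r);\Lambda\leq\lambda]\leq2\lambda^3\,\frac{\pi[\Lambda^2]}{\pi(s=0)}\,\Pi^\flat[Q(r)],
$$
and \eqref{eq:pi} and \eqref{eq:flat} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freq}]
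We may assume that $v=\E_\circ[Y(r)^2]$ is finite. Write $r_k=r(L_k,T_k)$. For a reachable state $i$, let $V_i$ be the expected sum of $r$ under $\theta_\circ$ when starting from $i$, up to and including the first sojourn in $o$. Put
$$
d_k=r_k+1\{L_k\neq o\}\,V_{L_{k+1}}-V_{L_k}.
$$
Let $\Delta_i$ be the sum of the $d_k$ over the observed sojourns in $i$. Then $R=UV-V+\Delta$ on $\mathcal{V}$. With $x=(U^\top)^{-1}R\geq0$, inequality \eqref{eq:norm} gives
$$
\|R\|_U^2=\langle x,R\rangle=\langle R,V\rangle-\langle x,V\rangle+\langle x,\Delta\rangle\leq\langle R,V\rangle+\|R\|_U\|\Delta\|.
$$
Consequently,
\begin{equation}\label{eq:energy}
\Xi_n(r)\leq1+N(r^2)+2\langle R,V\rangle+\|\Delta\|^2.
\end{equation}

To compute expectations over one cycle, we may replace sojourn $0$ by sojourn $J$. Let $Y'=\sum_{k=1}^Jr_k$, so that $\E_\circ[Y'^2]=v$. Given $L_k$, the variable $T_k$ is independent of the later sojourns. Together with Jensen's inequality, this gives
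$$
\E_\circ\sum_{k=1}^Jr_kV_{L_k}\leq\E_\circ\sum_{k=1}^Jr_k\sum_{h=k}^Jr_h\leq v.
$$
Thus $N(r^2)$ and $\langle R,V\rangle$, which increase with $n$, have means at most $nv$.

Moreover, $d_1,\ldots,d_J$ are increments of the martingale $\E_\circ[Y'\,|\,L_0,T_0,\ldots,T_{k-1},L_k]$. By orthogonality, the contribution of one cycle to $\Delta$ is a centred vector of $\mathbb{H}$ with mean squared norm $\E_\circ\sum_{k=1}^Jd_k^2\leq v$. By Doob's inequality, the maximum of $\|\Delta\|^2$ over the first $n$ returns has mean at most $4nv$. The lemma follows from \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
By \eqref{eq:stein} with $h(x)=x-\bar\nu_n(f)$, and by \eqref{eq:wald},
\begin{equation}\label{eq:var}
\alpha(\ell)\,\Pi_n\big[(\nu(f)-\bar\nu_n(f))^2;\Lambda\leq\lambda\big]\leq\tP_n\big[Q(\ell(f-\nu(f)));\Lambda\leq\lambda\big].
\end{equation}
If $0\leq f\leq1$, the last integrand is at most $Q(\ell)$. For $A\subseteq E$ we have $\sum_{j\in A}Q(\ell1_{\{j\}})\leq Q(\ell1_A)$. So \eqref{eq:var} also gives
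\begin{equation}\label{eq:tail}
\alpha(\ell)\,\Pi_n\big[\|(\nu-\bar\nu_n)1_A\|^2;\Lambda\leq\lambda\big]\leq2\,\tP_n\big[Q(\ell1_A)+\nu(A)^2Q(\ell);\Lambda\leq\lambda\big].
\end{equation}
Take $A=E$, and let $v=\E_\circ[\xi^2]\geq1$. Since $\alpha(\ell)\geq|\alpha|\geq n$, Lemmas \ref{lem:key} and \ref{lem:freq} yield
$$\E_\circ\,\Pi_n\big[\|\nu-\bar\nu_n\|^2;\Lambda\leq\lambda\big]\leq C\lambda^3v/n.$$

The vector $\alpha(\ell)(\bar\nu_n-\nu_\circ)$ is the sum of a fixed vector of norm at most $2m(\ell)$ and $n$ independent centred vectors, one per cycle. Each of the latter has norm at most twice the duration of its cycle. Hence $\E_\circ\|\bar\nu_n-\nu_\circ\|^2\leq Cv/n$. By Markov's inequality, the probability in the theorem is at most $C\lambda^{-1/4}+C\lambda^3z^{-2}$. Take $\lambda=z^{8/13}$. The argument for $\nu(f)$ is the same, starting from \eqref{eq:var}.
\end{proof}

\section{Consistency and predictive laws}\label{sec:cons}

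We now observe the process for a fixed time $t$. Let $\Pi(\cdot\,|\,\mathcal{H}_t)$ be the posterior. In this section and the next, $n=n(t)\leq t$ is the number of cycles completed by time $t$, and limits are taken as $t\to\infty$. For a function $W$ of the parameter, we write $W\rightsquigarrow x$ if $\tP_n(|W-x|>\eta)\to0$ in $\PP_\circ$-probability for every $\eta>0$.

\begin{theorem}\label{thm:cons}
Let $\theta_\circ$ be positive recurrent. Then:
\begin{enumerate}
\item $\tP_n\big[\sum_{x\in\X}\ell(x)|e(x)-e_\circ(x)|\big]\to0$ in probability;
\item $P^{i,j}\rightsquigarrow P_\circ^{i,j}$ and $F^i(\{u\})\rightsquigarrow F^i_\circ(\{u\})$ for every reachable $i$ and all $j$ and $u$;
\item the total variation distances between $\tP_n$, $\Pi_n$ and $\Pi(\cdot\,|\,\mathcal{H}_t)$ tend to zero in probability.
\end{enumerate}
In particular, $\Pi(\cdot\,|\,\mathcal{H}_t)$ is consistent in probability for $\nu_\circ$ in total variation.
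\end{theorem}

The next lemma shows that the transitions of $\theta_\circ$ are boosted as much as they need to be.

\begin{lemma}\label{lem:rows}
Let $\theta_\circ$ be positive recurrent, let $i\neq o$ be reachable, and let $0<\eta<p=P_\circ^{i,j}$. For every $k\geq0$,
$$\tP_n\big[(P^{i,j})^{-k};P^{i,j}\leq p-\eta\big]\to0\quad\text{almost surely}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
Condition on $g$ and on all boosts but $s_{ij}$, and let $y=\log K_{ij}$. The law $\mu$ of $y$ under $\pi$ has an atom at zero. On $(0,\infty)$ it has a positive continuous density, of exact order $\exp(-5y/2)$ at infinity.

We have $dP^{i,j}/dy=P^{i,j}(1-P^{i,j})$. So the event in the lemma is either empty or equal to $\{y\leq y_0\}$, where $P^{i,j}=p-\eta$ at $y_0$. In the second case, $P^{i,j}\leq p-\eta/2$ on $[0,y_0+2\eta]$. The last claim of Proposition \ref{prop:jac} gives $d\log Z/dy\geq-1$. Hence, on that interval,
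$$
\frac{d\log w}{dy}\geq M_{ij}-\alpha_iP^{i,j}-1\geq c_n:=M_{ij}-\alpha_i(p-\eta/2)-1.
$$
By the strong law of large numbers, $c_n\to\infty$ almost surely.

For $y\leq y_0$ we have $P^{i,j}\geq(p-\eta)\exp(y-y_0)$. Once $c_n\geq k+3$, the conditional expectation to be bounded is therefore at most
$$
(p-\eta)^{-k}\exp(-c_n\eta)\;\frac{\int_{[0,y_0]}\exp(3(y-y_0))\,\mu(dy)}{\mu([y_0+\eta,y_0+2\eta])}.
$$
The fraction is bounded in $y_0\geq0$, as both its terms have exact order $\exp(-5y_0/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
By the strong law of large numbers, almost surely $\alpha(\ell)/t\to1$ and $\alpha(\varphi)/|\alpha|\to e_\circ(\varphi)$, for each $|\varphi|\leq\ell$.

(1) For a finite $A\subseteq E$, inequality \eqref{eq:norm} gives
$$\|(N_i)\|_U\leq\|(N_i1_A(i))\|_U+\sum_{i\notin A}N_i.$$
The number of visits to $A$ in a cycle has geometric tails. So the first term is $O_P(\sqrt t)$ by Lemma \ref{lem:freq}. The second, divided by $|\alpha|$, tends to $e_\circ(1_{A^c})$, which can be made arbitrarily small. Hence $\Xi_n(1)=o_P(t^2)$.

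For $\varphi=1_{\{x\}}$ we have $Q(\varphi-e(\varphi))\leq Q(1)$. Thus \eqref{eq:moments} and Lemma \ref{lem:key} give $e(x)\rightsquigarrow e_\circ(x)$. For a finite $B\subseteq\X$, \eqref{eq:moments} also gives $\tP_n[e(\ell1_{B^c})]\to e_\circ(\ell1_{B^c})$. Letting $B$ increase to $\X$ proves (1).

(2) The claim about $F^i$ follows from (1). For $i\neq o$, the claim about $P^{i,j}$ follows from Lemma \ref{lem:rows} with $k=0$, because rows sum to one. For $i=o$, use (1) and the identity $e_oP^{o,j}=e_j-\sum_{i\neq o}e_iP^{i,j}$.

(3) By (1), the density $e(\ell)|\alpha|/\alpha(\ell)$ of $\Pi_n$ tends to one in $\tP_n$-mean, in probability. Let $\zeta_t$ be the record of the unfinished cycle at time $t$, including its elapsed duration. Let $p_\theta(\zeta)\leq1$ be the likelihood of such a record. Then $\Pi(d\theta\,|\,\mathcal{H}_t)$ is proportional to $p_\theta(\zeta_t)\Pi_n(d\theta)$.

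We have $\PP_\circ(\zeta_t=\zeta)\leq p_{\theta_\circ}(\zeta)$ and $\sum_\zeta p_{\theta_\circ}(\zeta)=\E_\circ[\xi]<\infty$. So, with probability arbitrarily close to one uniformly in $t$, the record $\zeta_t$ lies in a fixed finite set on which $p_{\theta_\circ}>0$. On this set $p_\theta(\zeta)\rightsquigarrow p_{\theta_\circ}(\zeta)$ by (2). This proves (3).
\end{proof}

For aperiodic processes, the forecasts are then asymptotically correct at all horizons simultaneously.

\begin{corollary}
Let $\theta_\circ$ be positive recurrent, and let the support of $\xi$ have greatest common divisor one. Then, in probability,
$$
\sup_{h\geq0}\sum_{j\in E}\Big|\int\PP_\theta(S_{t+h}=j\,|\,\mathcal{H}_t)\,\Pi(d\theta\,|\,\mathcal{H}_t)-\PP_\circ(S_{t+h}=j\,|\,\mathcal{H}_t)\Big|\to0.
$$
\end{corollary}

\begin{proof}
The current state and the time since the last jump form a Markov chain, with invariant law $\omega(i,k)=\sum_{u>k}e(i,u)/e(\ell)$. By the tightness of $\zeta_t$, it suffices to start this chain from a fixed reachable pair. Let $p^h$ be its law after $h$ steps, and let $|\cdot|_1$ denote the sum of absolute values.

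Theorem \ref{thm:cons} gives $|\omega-\omega_\circ|_1\rightsquigarrow0$, and $|p^h-p^h_\circ|_1\rightsquigarrow0$ for each fixed $h$. The distance to equilibrium is non-increasing in $h$, so
$$
\sup_{h\geq k}|p^h-p^h_\circ|_1\leq|p^k-\omega|_1+|\omega-\omega_\circ|_1+|p^k_\circ-\omega_\circ|_1\rightsquigarrow2\,|p^k_\circ-\omega_\circ|_1.
$$
The limit vanishes as $k\to\infty$, by the convergence theorem for aperiodic positive recurrent chains. Now average over the posterior, using Theorem \ref{thm:cons}(3).
\end{proof}

\section{The Bernstein--von Mises theorem}\label{sec:bvm}

We can now state the main result. Convergence of posterior laws means that their bounded Lipschitz distance to the limit tends to zero in $\PP_\circ$-probability.

\begin{theorem}\label{thm:bvm}
Let $\theta_\circ$ be any couple with finite variance. Under the Perron--Dirichlet posterior $\Pi(\cdot\,|\,\mathcal{H}_t)$:
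\begin{enumerate}
\item for each bounded $f$, the law of $\sqrt t\,(\nu(f)-\widehat\nu_t(f))$ converges to $N(0,\sigma_\circ^2(f))$;
\item the law of $\sqrt t\,(\nu-\widehat\nu_t)$ in $\mathbb{H}$ converges to $\mathcal{N}_\circ$.
\end{enumerate}
\end{theorem}

These limits are the sampling limits given in Section \ref{sec:sm}. When $\sigma^2(f)$ is constant, \eqref{eq:stein} is the characterization of the normal law used by \citet{Stein1986}. So the main task is to prove that $\sigma^2(f)$ concentrates.

\begin{lemma}\label{lem:sigma}
Let $\theta_\circ$ have finite variance, and fix $\lambda\geq1$ and $\eta>0$. Then:
\begin{enumerate}
\item as the finite set $B\subseteq\X$ increases to the support of $e_\circ$,
$$\limsup_t\PP_\circ\big(\tP_n[Q(\ell1_{B^c});\Lambda\leq\lambda]>\eta\big)\to0;$$
\item $\tP_n[Q(\ell);\Lambda\leq\lambda]=O_P(1)$, and if $\tP_n(A_t)=o_P(1)$, then $\tP_n[Q(\ell);A_t\cap\{\Lambda\leq\lambda\}]=o_P(1)$;
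\item $\Pi_n\big[|\sigma^2(f)-\sigma_\circ^2(f)|;\Lambda\leq\lambda\big]=o_P(1)$ for each bounded $f$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sigma}]
(1) Lemma \ref{lem:freq} and $n\leq t$ give $\E_\circ[\Xi_n(\ell1_{B^c});n\geq1]\leq1+7t\,\E_\circ[Y(\ell1_{B^c})^2]$. The last expectation tends to zero as $B$ increases, by dominated convergence. Since $|\alpha|/t\to1/e_\circ(\ell)$, the claim follows from Lemma \ref{lem:key} and Markov's inequality.

(2) Fix $B$, and let $E_B$ be the set of states that occur in it. By \eqref{eq:Q} and $G_{ij}\leq G_{jj}$,
$$Q(\ell1_B)\leq2\max_B\ell^2\sum_{j\in E_B}G_{jj}.$$
We have $G_{oo}=1$. For each other $j\in E_B$, fix a self-avoiding path from $j$ to $o$ that has positive probability under $\mathbf{P}_\circ$. Let $b_j$ be its probability under $\mathbf{P}$. Each visit to $j$ is the last one before $o$ with probability at least $b_j$, so $G_{jj}\leq1/b_j$.

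By Lemma \ref{lem:rows} and H\"older's inequality, $\tP_n[Q(\ell1_B)^2]=O_P(1)$. Now use $Q(\ell)\leq2Q(\ell1_B)+2Q(\ell1_{B^c})$. The Cauchy--Schwarz inequality handles the first term, and (1) handles the second.

(3) We may assume that $0\leq f\leq1$. Put $\varphi=\ell(f-\nu(f))$, so that $|\varphi|\leq\ell$ and $Q(\varphi)=e(\ell)\sigma^2(f)=e_o\,\E_\theta[Y(\varphi)^2]$. Define $\varphi_\circ$ in the same way from $\nu_\circ$.

By Theorem \ref{thm:cons}, the probability of each cycle that is possible under $\theta_\circ$ converges to its true value. So the law of a cycle converges in total variation. Also, with posterior probability tending to one, the $b_j$ exceed half their true values. On this event the number of visits to $E_B$ in a cycle has uniformly geometric tails. Therefore
\begin{equation}\label{eq:core}
\E_\theta[Y(\varphi1_B)^2]\rightsquigarrow\E_\circ[Y(\varphi_\circ1_B)^2].
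\end{equation}

A block ends in $o$ with probability $p=(gG)_o=e_o\,\E_\theta[X(1)]$. Summing over the blocks of a cycle, for $r\geq0$,
$$
\E_\theta[Y(r)^2]\leq\frac{\E_\theta[X(r)^2]}{p}+\frac{2\,\E_\theta[X(r)]^2}{p^2}\leq\frac{3\,Q(r)}{e_o^2}.
$$
Take $r=\ell1_{B^c}$, and recall that $e_o\rightsquigarrow1/\E_\circ[J]>0$. By (1), which holds for every $\lambda$, and by the first bound of Lemma \ref{lem:key}, the right-hand side is arbitrarily small in probability when $B$ and then $t$ are large. Minkowski's inequality thus removes $1_B$ from \eqref{eq:core}. Hence $Q(\varphi)\rightsquigarrow e_\circ(\ell)\sigma_\circ^2(f)$.

By Theorem \ref{thm:post}, the quantity in (3) is at most
$$\tP_n\big[\,|Q(\varphi)-e(\ell)\sigma_\circ^2(f)|\,;\Lambda\leq\lambda\big].$$
This tends to zero in probability, by (2), the bound $Q(\varphi)\leq Q(\ell)$, and Theorem \ref{thm:cons}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
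The measures $t\widehat\nu_t$ and $\alpha(\ell)\bar\nu_n$ differ only by the prior term and the unfinished cycle. Both have mass $O_P(1)$. In view of Theorem \ref{thm:cons}(3), it is therefore enough to study $W=\sqrt{\alpha(\ell)}\,(\nu-\bar\nu_n)$ under $\Pi_n$.

(1) Let $\chi(v)=\Pi_n[\exp(\mathrm{i}vW(f));\Lambda\leq\lambda]$, and let $\delta_t$ be the quantity in Lemma \ref{lem:sigma}(3). Given the data, $\Lambda$ is a function of $s$. So \eqref{eq:stein} gives
$$
\chi'(v)=-v\,\Pi_n\big[\sigma^2(f)\exp(\mathrm{i}vW(f));\Lambda\leq\lambda\big].
$$
Thus $|\chi'(v)+v\sigma_\circ^2(f)\chi(v)|\leq|v|\delta_t$. Integrating this inequality and using Lemma \ref{lem:key},
$$
\Big|\Pi_n[\exp(\mathrm{i}vW(f))]-\exp\big(-v^2\sigma_\circ^2(f)/2\big)\Big|\leq\frac{v^2\delta_t}{2}+C\lambda^{-1/4}.
$$
Let $t\to\infty$ and then $\lambda\to\infty$. The characteristic functions converge locally uniformly in probability, which proves (1).

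(2) Since $W(f)$ is linear in $f$, part (1) gives the convergence of the finite-dimensional laws of $W$. Now apply \eqref{eq:tail} with $A=E\setminus E_B$, so that $\ell1_A\leq\ell1_{B^c}$. The first term on its right-hand side is controlled by Lemma \ref{lem:sigma}(1). The second is controlled by Lemma \ref{lem:sigma}(2), because $\nu(A)\rightsquigarrow\nu_\circ(A)$, and $\nu_\circ(A)\to0$ as $B$ increases. With the first bound of Lemma \ref{lem:key}, we obtain
$$
\lim_B\,\limsup_t\,\PP_\circ\big(\Pi_n(\|W1_A\|>\eta)>\eta\big)=0\qquad\text{for every }\eta>0.
$$
So $W$ is uniformly approximated in probability by its finite-dimensional projections. The same holds under $\mathcal{N}_\circ$, and (2) follows.
\end{proof}

Posterior quantiles converge to the corresponding quantiles of the sampling limit whenever that limit is non-degenerate. This gives the following consequence.

\begin{corollary}
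Let $\theta_\circ$ have finite variance, and let $0<\gamma<1$. If $f$ is bounded and $\sigma_\circ^2(f)>0$, then the equal-tailed credible interval of level $\gamma$ for $\nu(f)$ contains $\nu_\circ(f)$ with probability tending to $\gamma$. If $\mathcal{N}_\circ$ is not a point mass, then the smallest closed ball of $\mathbb{H}$ centred at $\widehat\nu_t$ with posterior probability at least $\gamma$ contains $\nu_\circ$ with probability tending to $\gamma$.
\end{corollary}

\section{Concluding remarks}\label{sec:end}

One prior gives asymptotically calibrated inferences about the limiting distribution of every countable semi-Markov process with observed jumps and a return time of finite variance. The posterior does not need to learn the dynamics of the rarely visited states. It reproduces their occupation on average, by Theorem \ref{thm:post}, and it does not exaggerate their persistence, by Lemmas \ref{lem:key} and \ref{lem:freq}.

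The results have limits. Theorem \ref{thm:bvm} holds at each fixed $\theta_\circ$, and only Theorem \ref{thm:unif} is uniform. We have not tried to improve the exponent $2/13$. The posterior density is explicit, but we have not studied how to sample from it.

Several extensions remain open. One is a version of the prior supported on matrices with zero diagonal (see Remark \ref{rem:diag}). Two others were proposed by \citet{Arfe2018} for their own prior: regression on covariates, and hidden semi-Markov models. In the hidden case the occupation frequencies are not observed, so the exact centring of Theorem \ref{thm:post} would need a substitute.

\begin{thebibliography}{99}

\bibitem[Anantharam and Tsoucas(1989)]{Anantharam1989}
Anantharam, V. and Tsoucas, P. (1989) A proof of the Markov chain tree theorem. \emph{Statist. Probab. Lett.}, \textbf{8}, 189--192.

\bibitem[Arf\`e et al.(2018)]{Arfe2018}
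Arf\`e, A., Peluso, S. and Muliere, P. (2018) The semi-Markov beta-Stacy process: a Bayesian non-parametric prior for semi-Markov processes. arXiv:1812.00260.

\bibitem[Borwanker et al.(1971)]{Borwanker1971}
Borwanker, J., Kallianpur, G. and Prakasa Rao, B. L. S. (1971) The Bernstein--von Mises theorem for Markov processes. \emph{Ann. Math. Statist.}, \textbf{42}, 1241--1253.

\bibitem[Boucheron and Gassiat(2009)]{Boucheron2009}
Boucheron, S. and Gassiat, E. (2009) A Bernstein--von Mises theorem for discrete probability distributions. \emph{Electron. J. Stat.}, \textbf{3}, 114--148.

\bibitem[Castillo and Rousseau(2015)]{Castillo2015}
Castillo, I. and Rousseau, J. (2015) A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.}, \textbf{43}, 2353--2383.

\bibitem[Diaconis and Rolles(2006)]{Diaconis2006}
Diaconis, P. and Rolles, S. W. W. (2006) Bayesian analysis for reversible Markov chains. \emph{Ann. Statist.}, \textbf{34}, 1270--1292.

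\bibitem[Diaconis and Ylvisaker(1979)]{Diaconis1979}
Diaconis, P. and Ylvisaker, D. (1979) Conjugate priors for exponential families. \emph{Ann. Statist.}, \textbf{7}, 269--281.

\bibitem[Enriquez and Sabot(2006)]{Enriquez2006}
Enriquez, N. and Sabot, C. (2006) Random walks in a Dirichlet environment. \emph{Electron. J. Probab.}, \textbf{11}, 802--816.

\bibitem[Ferguson(1973)]{Ferguson1973}
Ferguson, T. S. (1973) A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, \textbf{1}, 209--230.

\bibitem[Fortini and Petrone(2017)]{Fortini2017}
Fortini, S. and Petrone, S. (2017) Predictive characterization of mixtures of Markov chains. \emph{Bernoulli}, \textbf{23}, 1538--1565.

\bibitem[Ghosal and van der Vaart(2007)]{Ghosal2007}
Ghosal, S. and van der Vaart, A. (2007) Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.}, \textbf{35}, 192--223.

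\bibitem[Kneser and Ney(1995)]{Kneser1995}
Kneser, R. and Ney, H. (1995) Improved backing-off for $m$-gram language modeling. In \emph{Proc. ICASSP}, vol. 1, 181--184.

\bibitem[Lo(1983)]{Lo1983}
Lo, A. Y. (1983) Weak convergence for Dirichlet processes. \emph{Sankhy\=a A}, \textbf{45}, 105--111.

\bibitem[Nagaoka(2005)]{Nagaoka2005}
Nagaoka, H. (2005) The exponential family of Markov chains and its information geometry. In \emph{Proc. 28th Symposium on Information Theory and Its Applications}.

\bibitem[Sabot and Tournier(2017)]{Sabot2017}
Sabot, C. and Tournier, L. (2017) Random walks in Dirichlet environment: an overview. \emph{Ann. Fac. Sci. Toulouse Math.}, \textbf{26}, 463--509. Numbering as in arXiv:1601.08219.

\bibitem[Stein(1986)]{Stein1986}
Stein, C. (1986) \emph{Approximate Computation of Expectations}. Hayward: Institute of Mathematical Statistics.

\bibitem[Teh(2006)]{Teh2006}
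Teh, Y. W. (2006) A hierarchical Bayesian language model based on Pitman--Yor processes. In \emph{Proc. COLING/ACL}, 985--992.

\bibitem[Tsilevich et al.(2001)]{Tsilevich2001}
Tsilevich, N., Vershik, A. and Yor, M. (2001) An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.}, \textbf{185}, 274--296.

\end{thebibliography}

\end{document}
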